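\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[round,comma,authoryear]{natbib}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}

\title{The Limit of Safe Screening for Convex Multi-Task Learning\\
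with Multiple Data Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe screening accelerates multi-task feature learning (MTFL) by discarding features
whose coefficients vanish in every task. Its benefit is capped by the number of features
that the model keeps, and this number depends on the regularizer. We ask whether another
convex regularizer can fit the data as well as the $(2,1)$-norm of MTFL while keeping fewer
features. For $T$ independent $n\times d$ Gaussian data matrices and responses unrelated
to them, in a regime where $n$, $d$ and $T$ all grow, the answer is no. \emph{Every} convex
regularizer that treats the features alike and the tasks alike must keep $(1-o(1))k_*$
features to reach a relative residual $\beta\in(0,1)$. The number $k_*$ is explicit, and
$k_*\sim2(1-\beta)n\sqrt{TL}$ when $L=\log(d/(n\sqrt T))\to\infty$, although $n$ features
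suffice for an exact fit. MTFL attains this bound, including the constant. The key step
combines firm nonexpansiveness with Gaussian isoperimetry in polar coordinates. We also
determine the asymptotic rejection ratio of the DPC screening rule. As $L\to\infty$, it
drops from one to zero when the relative step between consecutive parameter values crosses
$2\sqrt{1-\beta}\,L^{3/4}n^{-1/2}T^{-1/4}$.
\end{abstract}

\section{Introduction}

Multi-task feature learning (MTFL) couples several regression problems through the
$(2,1)$-norm, so that they use a common set of features \citep{AEP07}. Safe screening
\citep{EVR12,WWY15} certifies in advance that some features lie outside this set.
\citet{WY15} developed such a rule, called DPC, for the case in which each task has its own
data matrix. They measured it by the \emph{rejection ratio}, the fraction of the inactive
features that it finds. They observed that this ratio improves with the feature dimension,
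and they proposed to treat other regularizers next. Later rules cover large classes of
regularizers and use regions that shrink to the dual solution \citep{NFGS17,YY21,TEDH23}.

However, even a perfect rule must retain the active features. This leads to a question
about the model itself: \emph{at a given training error, which convex regularizer leaves
the most features to discard?} There are many candidates, such as other mixed norms, sorted
group norms, and sums of several regularizers. There also appears to be room for
improvement, because any $n$ generic features can fit all tasks exactly when each task has
$n$ samples.

The closest results do not settle this question. Dimension counting bounds the number of
active features in a sparsest $(2,1)$-norm solution by about $nT$ for $T$ tasks
\citep{RF08}, and by $\min\{n^2,nT\}$ when the tasks share one data matrix \citep{SPLN24}.
The theory of support recovery \citep{LPTG09,OWJ11,WLX13} and the analysis of block
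thresholding by \citet{DJM13} concern the recovery of a sparse signal by particular
estimators. \citet{CM22} prove a lower bound for a broad class of symmetric convex
regularizers, but it concerns the estimation error of a single task.

In this paper, we answer the question for Gaussian data matrices and responses that are
independent of them. We prove a lower bound on the number of active features for all
symmetric convex regularizers, separable or not (Theorem~\ref{thm:lower}). It exceeds $n$
by a factor of order at least $\sqrt T$. We show that MTFL attains it up to a factor
$1+o(1)$ (Theorem~\ref{thm:mtfl}), and we compute how many of the remaining features DPC
finds (Theorem~\ref{thm:dpc}). We know of no earlier sparsity bound for this whole class of
regularizers, and of no earlier formula for the rejection ratio of DPC.

Following the strategy of \citet{CM22}, we reduce the regression problem to a question
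about proximal operators. Our reduction uses the inequality of \citet{G85} in the manner of
\citet{TOH15} and \citet{MM21}. The Gaussian processes needed for several matrices are
those of \citet{DL21} and \citet{ABGVH24}. The main new ingredient is a sharp estimate for
one row of an arbitrary proximal operator (Theorem~\ref{thm:row}). It starts from the same
firm nonexpansiveness that produces the ball in DPC.

Section~\ref{sec:basics} describes the setting, and Section~\ref{sec:aux} states the
reduction. Section~\ref{sec:limit} establishes the optimality of MTFL, and
Section~\ref{sec:dpc} analyzes DPC. Section~\ref{sec:conclusion} concludes. The remaining
proofs are in the appendix.

\textbf{Notation}: The columns and rows of $W\in\RR^{d\times T}$ are $\bw_t$ and
$\bw^\ell$. We write $\|W\|_{2,1}=\sum_\ell\|\bw^\ell\|$, and $\|W\|_{2,0}$ for the number
of nonzero rows. Let $N=nT$. A vector $\by\in\RR^N$ has blocks $\by_t\in\RR^n$. For a
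standard normal variable $\xi$ with distribution function $\Phi$, let
$\psi_0(v)=\PP(\xi>v)$ and $\psi_j(v)=\E(\xi-v)_+^j$ for $j=1,2$. All limits are taken as
$n\to\infty$. A statement holds \emph{with overwhelming probability} (w.o.p.) if, for each
fixed $p$, it fails with probability $O(d^{-p})$. The bounds implied by $O(\cdot)$ and
$o(\cdot)$ in such a statement are deterministic and may depend on $p$.

\section{Basics}\label{sec:basics}

In this section, we introduce the models, recall DPC, and state our assumptions.

Given data matrices $X_t\in\RR^{n\times d}$ and responses $\by_t\in\RR^n$, consider
\begin{equation}\label{eq:model}
\min_{W\in\RR^{d\times T}}\ \sum\nolimits_{t=1}^T\tfrac12\|\by_t-X_t\bw_t\|^2+R(W).
\end{equation}
We call $R:\RR^{d\times T}\to[0,\infty]$ \emph{admissible} if it is closed and convex,
vanishes at $0$, and is invariant under permutations of the rows and of the columns. It is
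deterministic, but it may depend on $n$ in any way. Let $\val$ be the infimum in
(\ref{eq:model}). All solutions $W^*$ have the same residual $\br$, where
$\br_t=\by_t-X_t\bw_t^*$. A feature is \emph{active} in $W^*$ if its row is nonzero.

MTFL is the case $R=\lambda\|\cdot\|_{2,1}$. We recall some facts from \citet{WY15}. Let
$\bx_\ell^{(t)}$ be the $\ell$th column of $X_t$, and define
\[
A_\ell\theta=\big(\langle\bx_\ell^{(t)},\theta_t\rangle\big)_{t=1}^T,\qquad
\mathcal F=\{\theta:\|A_\ell\theta\|\le1\text{ for all }\ell\},\qquad
\lambda_{\max}=\max_\ell\|A_\ell\by\|.
\]
The dual problem maximizes $\lambda\langle\theta,\by\rangle-\lambda^2\|\theta\|^2/2$ over
$\mathcal F$. Its solution $\theta^*(\lambda)=\br/\lambda$ is the projection of
$\by/\lambda$ onto $\mathcal F$. The KKT conditions give
\begin{gather}
\lambda\|W^*\|_{2,1}=\langle\br,\by-\br\rangle,\label{eq:kkt}\\
\|A_\ell\theta^*(\lambda)\|<1\ \Rightarrow\ \text{feature $\ell$ is inactive in every
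solution}.\tag{R}\label{rule}
\end{gather}
For $\lambda<\lambda_0<\lambda_{\max}$, let $\mathbf p$ be the component of
$\by/\lambda-\theta^*(\lambda_0)$ orthogonal to $\by/\lambda_0-\theta^*(\lambda_0)$. The
ball $\Theta$ with center $\theta^*(\lambda_0)+\mathbf p/2$ and radius $\|\mathbf p\|/2$
contains $\theta^*(\lambda)$. DPC discards feature $\ell$ if
$\max_{\theta\in\Theta}\|A_\ell\theta\|<1$.

\textbf{Assumptions} Throughout, the entries of $X_1,\dots,X_T$ are independent normal
variables with mean $0$ and variance $1/n$. The responses are arbitrary fixed vectors with
$\|\by_t\|^2=n$, for example labels $\pm1$. For some constant $c_0>0$,
\begin{equation}\label{eq:regime}
d\ge c_0n\sqrt T,\qquad \log d=o(T),\qquad T^2\log^5d=o(n).
\end{equation}
We set $\varepsilon=T\sqrt{(\log d)/n}$, so that $\sqrt\varepsilon\,\log d\to0$.

\textbf{The critical number} Fix $\beta\in(0,1)$, and define $u$ and $k_*$ by
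\begin{equation}\label{eq:kstar}
d\,\psi_1(u)=(1-\beta)\,n\sqrt{2T},\qquad k_*=d\,\psi_0(u).
\end{equation}
Write $\bar v=\max\{v,1\}$. For $v$ bounded below, the usual Gaussian tail estimates give
\begin{equation}\label{eq:mills}
-(\log\psi_j)'(v)\asymp\bar v,\qquad j=0,1,2.
\end{equation}
By (\ref{eq:regime}), $u$ is bounded below and $\bar u=O(\sqrt{\log d})$. As
$\psi_1'=-\psi_0$ and $\psi_2'=-2\psi_1$, we obtain
\begin{equation}\label{eq:orders}
k_*\asymp n\sqrt T\,\bar u=o(N),\qquad d\,\psi_2(u)\asymp n\sqrt T/\bar u.
\end{equation}
If $L=\log(d/(n\sqrt T))\to\infty$, then
\begin{equation}\label{eq:large}
u\sim\sqrt{2L},\qquad k_*\sim2(1-\beta)n\sqrt{TL},\qquad
d\,\psi_2(u)\sim2(1-\beta)n\sqrt{T/L}.
\end{equation}

\section{The Auxiliary Problem}\label{sec:aux}

In this section, we replace the $T$ data matrices by one matrix $Z\in\RR^{d\times T}$ with
independent standard normal entries. For $b,\tau>0$, the auxiliary problem is
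\begin{equation}\label{eq:prox}
\varphi(Z)=\argmin_V\ \tfrac12\|V-Z\|_F^2+\frac{R(\tau V)}{b\tau}.
\end{equation}

\begin{theorem}\label{thm:reduction}
Let $R$ be admissible, and let $c,p_0>0$ be constants. Suppose that $\val\ge cN$ with
probability at least $d^{-p_0}$. Then there are deterministic numbers
$b\in[c-o(1),1+o(1)]$ and $\tau\in[1,O(1)]$ for which the following hold w.o.p.
\begin{enumerate}
\item Problem \textup{(\ref{eq:model})} has a solution, and
$\sum_t(\|\br_t\|/\sqrt n-b)^2=O(\varepsilon)$.
\item $\|\varphi(Z)\|_F^2=N(1-\tau^{-2})+O(\varepsilon n)$.
\item If $R$ is a norm, then $\val=N(b/\tau-b^2/2)+O(\varepsilon n)$.
\item Let $\cW$ be a given deterministic closed set that contains a solution of
\textup{(\ref{eq:model})} with probability at least $d^{-p_0}$. Then there is a matrix $V$
with $\tau V\in\cW$ and
\[
\|V-\varphi(Z)\|_F^2=O(\varepsilon n),\qquad\langle Z,V\rangle=(1-b/\tau+o(1))N.
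\]
\end{enumerate}
\end{theorem}

\begin{remark}
We assume neither strong convexity of $R$ nor a bound on the solutions. Part 1 shows that a
symmetric regularizer fits all tasks equally well. Part 4 transfers a property of the
solutions, such as sparsity, to a matrix near $\varphi(Z)$.
\end{remark}

\section{The Limit of Safe Screening}\label{sec:limit}

We outline the argument in Section~\ref{sub:guide} and prove the key estimate in
Section~\ref{sub:row}. Section~\ref{sub:lower} derives the lower bound, and
Section~\ref{sub:mtfl} shows that MTFL attains it.

\subsection{Guidelines for the Lower Bound}\label{sub:guide}

By Theorem~\ref{thm:reduction}, a relative residual of $\beta$ requires
$\langle Z,V\rangle\ge(1-\beta-o(1))nT$. Each row $\bz^\ell$ has norm close to $\sqrt T$.
Thus, the radial components
\begin{equation}\label{eq:F}
F_\ell=\langle\bz^\ell,\varphi^\ell(Z)\rangle/\|\bz^\ell\|
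\end{equation}
of the active rows must add up to about $(1-\beta)n\sqrt T$ or more. Here $\varphi^\ell$
denotes the $\ell$th row of $\varphi$. On the other hand, $\varphi$ is Lipschitz, so a row
that is often close to zero is rarely large. Many rows are therefore needed. To count them
exactly, we need the best possible bound on $F_\ell$.

\subsection{Estimation of the Proximal Operator}\label{sub:row}

We first recall two classical results.

\begin{theorem}\label{thm:fne}
\textup{\citep{BC11}} The proximal operator $\varphi$ of a proper closed convex function is
firmly nonexpansive. Equivalently, for all $Z$ and $Z'$,
\[
\big\|\varphi(Z)-\varphi(Z')-\tfrac12(Z-Z')\big\|_F\le\tfrac12\|Z-Z'\|_F.
\]
\end{theorem}

\begin{theorem}\label{thm:iso}
\textup{\citep{B75,L01}} Let $f$ be a $K$-Lipschitz function of a standard normal vector,
and let $s\ge0$. If $\PP(f>a)\le\psi_0(v)$, then $\PP(f>a+Ks)\le\psi_0(v+s)$. Moreover,
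$\PP(|f-\E f|>Ks)\le2e^{-s^2/2}$.
\end{theorem}

In particular, w.o.p.\ all rows of $Z$ have norm $(1+o(1))\sqrt T$. The next lemma is a
form of the normal approximation to these norms. Let $m=(T\log d)^{1/4}$, so that
$\sqrt{\log d}\ll m\ll\sqrt T$.

\begin{lemma}\label{lem:chi}
Let $\bz\in\RR^T$ be standard normal. There is an increasing $C^1$ bijection
$\rho:\RR\to(0,\infty)$, depending only on $T$, such that $\zeta=\rho^{-1}(\|\bz\|)$
satisfies the following.
\begin{enumerate}
\item Uniformly on $[-m,m]$, we have $\rho=(1+o(1))\sqrt T$ and $\rho'=(1+o(1))/\sqrt2$,
and the density of $\zeta$ is $1+o(1)$ times the standard normal density. Moreover,
$|\zeta|\le m$ w.o.p.
\item If $v=u+O(1/\bar u)$, then $\PP(\|\bz\|>\rho(v))\sim\psi_0(v)$ and
$\E(\|\bz\|-\rho(v))_+^j\sim2^{-j/2}\psi_j(v)$ for $j=1,2$.
\end{enumerate}
\end{lemma}

We can now bound the radial component of a row by the probability that the row is not
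small.

\begin{theorem}\label{thm:row}
Let $\varphi$ be any firmly nonexpansive map on $\RR^{d\times T}$, and let
$\delta\in[0,1]$. Suppose that $\PP(\|\varphi^1(Z)\|>\delta)\le\psi_0(v)$, where $v$ is
bounded below and $\bar v=O(\sqrt{\log d})$. Then
\[
\E(F_1-\delta)_+\le(1+o(1))\,\psi_1(v)/\sqrt2.
\]
\end{theorem}

\begin{proof}
We parameterize the first row as $\bz^1=\rho(\zeta)\bh/\|\bh\|$, where $\bh\in\RR^T$ is
standard normal and independent of $\zeta$. Let $H$ consist of the other rows, and define
\[
\mathcal G=\{(\zeta,\bh,H):\ |\zeta|\le m,\ \|\bh\|\ge\sqrt T-m,\ \|\varphi^1(Z)\|\le m\}.
\]
The function $\|\varphi^1(Z)\|$ is $1$-Lipschitz, and it is at most $1$ with probability
bounded away from zero. By Theorem~\ref{thm:iso} and Lemma~\ref{lem:chi}, we have
$\E\|\varphi^1(Z)\|^2=O(1)$, and $\mathcal G$ holds w.o.p.

We claim that $F_1$ is $K$-Lipschitz on $\mathcal G$ with $K=(1+o(1))/\sqrt2$. Take two
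points of $\mathcal G$, and let $Z,Z'$ be the corresponding matrices. Write their first
rows as $s\be$ and $s'\be'$, where $s=\rho(\zeta)$ and $s'=\rho(\zeta')$. Then
$\|Z-Z'\|_F^2=a_1^2+a_2^2$, where
\[
a_1=|s-s'|,\qquad a_2^2=ss'\|\be-\be'\|^2+\|H-H'\|_F^2.
\]
Let $\bv=\varphi^1(Z)$, $\bv'=\varphi^1(Z')$ and $\bar\be=(\be+\be')/2$. We have
$\|\bar\be\|\le1$ and
$\langle\bar\be,s\be-s'\be'\rangle=\frac12(s-s')(1+\langle\be,\be'\rangle)\le a_1$. The
inequality in Theorem~\ref{thm:fne} therefore yields
\begin{align*}
\langle\be,\bv\rangle-\langle\be',\bv'\rangle
&=\langle\bar\be,\bv-\bv'\rangle+\tfrac12\langle\be-\be',\bv+\bv'\rangle\\
&\le\tfrac12a_1+\tfrac12\sqrt{a_1^2+a_2^2}+m\|\be-\be'\|
\ \le\ \sqrt{a_1^2+a_2^2/2}+m\|\be-\be'\|.
\end{align*}
Lemma~\ref{lem:chi} gives $a_1^2\le(\frac12+o(1))(\zeta-\zeta')^2$ and $ss'=(1+o(1))T$.
Moreover,
\[
\|\be-\be'\|^2\le\frac{\|\bh-\bh'\|^2}{\|\bh\|\|\bh'\|}\le(1+o(1))\frac{\|\bh-\bh'\|^2}{T}.
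\]
Since $m=o(\sqrt T)$, the claim follows.

Extend $F_1$ from $\mathcal G$ to a $K$-Lipschitz function $f$ on the whole space. Let
$\tilde\PP$ be the standard normal law of $(\zeta,\bh,H)$. Its density with respect to the
true law is $1+o(1)$ on $\{|\zeta|\le m\}$, so $\mathcal G$ holds w.o.p.\ under both laws.
Note that $\psi_0(v)$ and $\psi_1(v)$ are at least $d^{-O(1)}$. By (\ref{eq:mills}),
\[
\tilde\PP(f>\delta)\le(1+o(1))\psi_0(v)=\psi_0(v'),\qquad v'=v-o(1/\bar v).
\]
Integrating the first bound of Theorem~\ref{thm:iso} over $s$ gives
$\tilde\E(f-\delta)_+\le K\psi_1(v')\sim\psi_1(v)/\sqrt2$. Up to a factor $1+o(1)$, this
bounds the contribution of $\mathcal G$ to $\E(F_1-\delta)_+$. The complement of
$\mathcal G$ contributes $o(\psi_1(v))$ by the Cauchy--Schwarz inequality.
\end{proof}

\begin{remark}
Nonexpansiveness alone would give the bound $\psi_1(v)$. The factor $1/\sqrt2$ has two
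sources. The norm of a Gaussian row has variance close to $1/2$, and firm nonexpansiveness
limits how much $F_1$ can respond to all other coordinates. By Lemma~\ref{lem:chi}, soft
thresholding of the rows attains the bound asymptotically with $\delta=0$ and $v=u$.
\end{remark}

\subsection{The Lower Bound for Convex Regularizers}\label{sub:lower}

\begin{theorem}\label{thm:lower}
Fix $c,\eta\in(0,1)$ and a sequence $\beta_n\to\beta$. Let $R$ be any admissible
regularizer. Then, w.o.p., every solution $W^*$ of \textup{(\ref{eq:model})} satisfies
\[
c\le\|\br\|/\|\by\|\le\beta_n\quad\Rightarrow\quad\|W^*\|_{2,0}>(1-\eta)k_*.
\]
\end{theorem}

\begin{proof}
Suppose not. Then, along a subsequence, the implication fails with probability at least
$d^{-p_0}$ for some fixed $p_0$. On that event $\val\ge c^2N/2$. We apply
Theorem~\ref{thm:reduction} to the closed cone $\cW=\{W:\|W\|_{2,0}\le(1-\eta)k_*\}$. Part 1
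gives $b\le\beta+o(1)$. As $\tau\ge1$, part 4 provides, w.o.p., a matrix $V\in\cW$ with
\begin{equation}\label{eq:V}
\|V-\varphi(Z)\|_F^2=o(n),\qquad\langle Z,V\rangle\ge(1-\beta-o(1))N.
\end{equation}

Let $\delta=\sqrt{n/k_*}$, which tends to zero. Outside the support of $V$, at most
$o(n)/\delta^2=o(k_*)$ rows of $\varphi(Z)$ have norm larger than $\delta$. Since $R$ is
invariant under row permutations, the pairs $(\bz^\ell,\varphi^\ell(Z))$ are identically
distributed. Hence, for large $n$,
\[
\PP(\|\varphi^1(Z)\|>\delta)\le(1-\eta/2)\psi_0(u)=:\psi_0(v).
\]
By (\ref{eq:mills}), we have $v-u\asymp1/\bar u$ and $\psi_1(v)\le(1-\eta')\psi_1(u)$ for a
constant $\eta'>0$. Theorem~\ref{thm:row} and (\ref{eq:kstar}) now give
\begin{equation}\label{eq:upperF}
\E\sum\nolimits_\ell(F_\ell-\delta)_+\le(1-\eta'+o(1))(1-\beta)n\sqrt T.
\end{equation}

On the other hand, summing over the support of $V$ shows that
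\[
\langle Z,V\rangle\le\max_\ell\|\bz^\ell\|\,
\Big(\sum\nolimits_\ell(F_\ell-\delta)_++k_*\delta+\sqrt{k_*}\,\|V-\varphi(Z)\|_F\Big).
\]
The last two terms are $O(\sqrt{nk_*})=o(n\sqrt T)$ by (\ref{eq:orders}). Thus,
(\ref{eq:V}) implies that $\sum_\ell(F_\ell-\delta)_+\ge(1-\beta-o(1))n\sqrt T$ w.o.p. This
contradicts (\ref{eq:upperF}).
\end{proof}

\begin{remark}
Because the sequence of regularizers is arbitrary, the failure probability is $O(d^{-p})$
uniformly in $R$. By a union bound, Theorem~\ref{thm:lower} also holds when $R$ is selected
from $d^{O(1)}$ fixed candidates after seeing the data, for example by cross validation.
\end{remark}

\begin{remark}
Almost surely, any $n$ features can produce any residual. The further factor
$k_*/n\asymp\sqrt T\,\bar u$ is thus the cost of using a symmetric convex regularizer. A
ridge penalty that forces all but $n$ fixed rows to vanish shows that symmetry in the
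features is needed. The choice $R=0$ shows that some lower bound on the residual is needed.
\end{remark}

\subsection{The Optimality of MTFL}\label{sub:mtfl}

The next theorem shows that the lower bound is exact for every $\beta\in(0,1)$.

\begin{theorem}\label{thm:mtfl}
For the MTFL model with $\lambda/\sqrt T\to\beta$, the following hold.
\begin{enumerate}
\item W.o.p., $\lambda/\lambda_{\max}=\beta+o(1)$, and $\|\br_t\|/\|\by_t\|=\beta+o(1)$ for
all $t$.
\item With probability tending to one, every solution has $(1+o(1))k_*$ active features,
and the rule \textup{(\ref{rule})} retains $(1+o(1))k_*$ features.
\end{enumerate}
\end{theorem}

By Theorems~\ref{thm:lower} and~\ref{thm:mtfl}, MTFL with the ideal rule (\ref{rule})
retains asymptotically the fewest features among all admissible regularizers and all safe
rules at the same training error.

\section{The Rejection Ratio of DPC}\label{sec:dpc}

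We next compare DPC with the ideal rule. The rejection ratio is the number of features that
DPC discards, divided by the number of inactive features in a solution at $\lambda$.

\begin{theorem}\label{thm:dpc}
Suppose that $\theta^*(\lambda_0)$ is known, where $\lambda_0/\sqrt T\to\beta$. Let
$\lambda=\lambda_0/(1+\kappa)$, where $\kappa=\kappa_n>0$ is bounded, and define
\[
\omega=\frac{\kappa\sqrt{d\,\psi_2(u)}}{2(1-\beta)}.
\]
\begin{enumerate}
\item If $d=O(n\sqrt T)$, the expected rejection ratio of DPC is
$\Phi(u-\omega)/\Phi(u)+o(1)$.
\item If $L\to\infty$, let $\kappa_*=2\sqrt{1-\beta}\,L^{3/4}n^{-1/2}T^{-1/4}$. The
rejection ratio tends in probability to $1$ if $\limsup\kappa/\kappa_*<1$, and to $0$ if
$\liminf\kappa/\kappa_*>1$.
\end{enumerate}
\end{theorem}

\begin{remark}
The critical step grows like $L^{3/4}$. In our setting, this gives a precise form to the
observation of \citet{WY15} that DPC improves with the feature dimension. Their experiments
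are not covered by our assumptions: their synthetic data contain a signal and have $n=T$.
\end{remark}

\begin{remark}
The Gap Safe ball \citep{NFGS17} built from the exact solution at $\lambda_0$ has center
$\theta^*(\lambda_0)$ and radius $\kappa\|\theta^*(\lambda_0)\|$. For this ball, the proof
of part 2 gives the critical step $\sqrt{L/N}$. Thus, before any solver iteration at
$\lambda$, DPC tolerates steps that are longer by a factor $2\sqrt{1-\beta}\,(TL)^{1/4}$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have determined how many features safe screening can remove from a symmetric convex
multi-task model with Gaussian data matrices. At a given training error, no admissible
regularizer keeps asymptotically fewer features than the $(2,1)$-norm. When $L\to\infty$,
DPC finds almost all inactive features below an explicit critical step and almost none
above it. Our results assume responses that are independent of the data matrices, a
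residual bounded away from zero, and the growth conditions (\ref{eq:regime}). We leave open
whether MTFL remains optimal in the presence of a signal, or when $T$ is comparable to $n$.

\appendix

\section{Proof of Theorem \ref{thm:reduction}}

We use the following comparison inequality.

\begin{theorem}\label{thm:gordon}
\textup{\citep{G85}} Let $(Y_{ij})$ and $(\tilde Y_{ij})$ be finite centered Gaussian
arrays. Suppose that $\E Y_{ij}Y_{i'j'}\ge\E\tilde Y_{ij}\tilde Y_{i'j'}$ for all indices,
with equality whenever $i=i'$. Then, for all real $c_{ij}$ and $v$,
\[
\PP\big(\min_i\max_j(Y_{ij}+c_{ij})<v\big)\le
\PP\big(\min_i\max_j(\tilde Y_{ij}+c_{ij})<v\big).
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:reduction}]
Let $\sigma(\bw)=\sqrt{1+\|\bw\|^2/n}$ and $\bb(\br)=(\|\br_t\|/\sqrt n)_{t=1}^T$. Define
\begin{gather*}
\cK=\{W:\|\bw_t\|^2\le n/c\text{ for all }t\},\qquad\cU=\{\br:\|\br\|^2\le4N\},\\
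\cB=\{\bb\in[0,\infty)^T:\|\bb\|^2\le4T\}.
\end{gather*}
We first study the \emph{truncated} problem, in which (\ref{eq:model}) is minimized over
$\cK$. It has a solution, and its value $\val_\cK$ lies in $[\val,N/2]$. Its residual
$\hat\br$ therefore satisfies $\|\hat\br\|^2\le N$. Each truncated solution, paired with
$\hat\br$, is a saddle point on $\cK\times\cU$ of
\[
\cL(W,\br)=\sum\nolimits_t\langle\br_t,\by_t-X_t\bw_t\rangle-\tfrac12\|\br\|^2+R(W).
\]
We compare $\cL$ with
\[
\cA(W,\bb)=\sum\nolimits_t\Big[b_t\big(n\sigma(\bw_t)-\langle\bz_t,\bw_t\rangle\big)
-\tfrac n2b_t^2\Big]+R(W).
\]

\emph{Step 1: comparison.} Let $\gamma_t\in\RR$ and $\bh_t\in\RR^n$ be independent and
standard normal. Set
\begin{align*}
Y(W,\br)&=\sum\nolimits_t\big[-\langle\br_t,X_t\bw_t\rangle
+\gamma_t\|\br_t\|\|\bw_t\|/\sqrt n\big],\\
\tilde Y(W,\br)&=\sum\nolimits_t\big[\|\bw_t\|\langle\bh_t,\br_t\rangle
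-\|\br_t\|\langle\bz_t,\bw_t\rangle\big]/\sqrt n.
\end{align*}
The covariance of $Y$ minus that of $\tilde Y$ is
\[
\frac1n\sum\nolimits_t\big(\|\bw_t\|\|\bw_t'\|-\langle\bw_t,\bw_t'\rangle\big)
\big(\|\br_t\|\|\br_t'\|-\langle\br_t,\br_t'\rangle\big)\ge0,
\]
and it vanishes if $W=W'$ or $\br=\br'$. Thus, Theorem~\ref{thm:gordon} applies with $W$ as
the outer index. After a change of sign, it also applies with $\br$ as the outer index. We
pass to infinite index sets through finite nets, choosing in each cell a point at which
$R\ge0$ is nearly minimal.

W.o.p., the terms containing $\gamma_t$ add up to $O(\sqrt{TN})=O(\varepsilon n)$ on
$\cK\times\cU$. The maximum of $\tilde Y(W,\br)+\langle\br,\by\rangle$ subject to
$\bb(\br)=\bb$ is
\[
\sum\nolimits_tb_t\Big(\big\|\sqrt n\,\by_t+\|\bw_t\|\bh_t\big\|
-\langle\bz_t,\bw_t\rangle\Big).
\]
W.o.p., both $\|\bh_t\|^2-n$ and $\langle\bh_t,\by_t\rangle$ are $O(\sqrt{n\log d})$ for
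all $t$. The norm above is then $n\sigma(\bw_t)+O(\sqrt{n\log d})$, uniformly on $\cK$. As
$\sum_tb_t\le2T$, the total error is $O(\varepsilon n)$. Consequently, for each $p$ there
is a constant $C$ such that, for all closed $\cW\subseteq\cK$ and $\cB'\subseteq\cB$ and
all real $v$,
\begin{align}
\PP\big(\min_\cW\max_\cU\cL\le v\big)
&\le\PP\big(\min_\cW\max_\cB\cA\le v+C\varepsilon n\big)+d^{-p},\label{eq:cmp1}\\
\PP\big(\max_{\bb(\br)\in\cB'}\min_\cK\cL\ge v\big)
&\le\PP\big(\max_{\cB'}\min_\cK\cA\ge v-C\varepsilon n\big)+d^{-p}.\label{eq:cmp2}
\end{align}

\emph{Step 2: the value and the residuals.} Let $D(\bb)=\min_\cK\cA(\cdot,\bb)$. On
$\cK\times\cB$, the function $\cA$ is $O(\sqrt N)$-Lipschitz in $Z$, and so is $D(\bb)$.
The Lipschitz constant of $D$ in $\bb$ is $O(n\sqrt T+\sqrt n\|Z\|_F)$, which is $O(d^2)$
both w.o.p.\ and in expectation. The set $\cB$ has a $d^{-2}$-net of size
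$e^{O(T\log d)}$. Theorem~\ref{thm:iso} and a union bound give, w.o.p.,
\begin{equation}\label{eq:unif}
\sup\nolimits_\cB|D-\E D|=O(\sqrt{NT\log d})=O(\varepsilon n).
\end{equation}
The function $\E D$ is $n$-strongly concave and invariant under permutations. Its maximizer
on $\cB$ therefore has the form $b\one$, which defines $b$. With $v_*=\E D(b\one)$, we have
\[
\E D(\bb)\le v_*-\tfrac n2\|\bb-b\one\|^2.
\]
Taking $\cW=\cK$ in (\ref{eq:cmp1}) and $\cB'=\cB$ in (\ref{eq:cmp2}) shows that
$\val_\cK=v_*+O(\varepsilon n)$ w.o.p. Next, take
$\cB'=\{\bb\in\cB:\|\bb-b\one\|^2\ge C'\varepsilon\}$ in (\ref{eq:cmp2}) with $C'$ large.
Since $\min_\cK\cL(\cdot,\hat\br)=\val_\cK$, we obtain
\begin{equation}\label{eq:balance}
\|\bb(\hat\br)-b\one\|^2=O(\varepsilon)\quad\text{w.o.p.}
\end{equation}
In particular, $b\le1+o(1)$. The hypothesis on $\val$ gives
$(c-o(1))N\le v_*\le\cA(0,b\one)\le bN$, so $b\ge c-o(1)$.

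\emph{Step 3: the proximal operator.} The Hessian of $n\sigma$ at $\bw$ is at least
$\sigma(\bw)^{-3}I$. Hence, $\cA(\cdot,b\one)$ is strongly convex on $\cK$ with a modulus
bounded away from zero, and its minimizer $\tilde W$ on $\cK$ is an $O(1)$-Lipschitz
function of $Z$. Define $\tau=\E\sigma(\tilde\bw_t)$, which does not depend on $t$ by
symmetry. As $\sqrt n\,\sigma$ is $1$-Lipschitz, w.o.p.
\begin{equation}\label{eq:sigma}
n(\sigma(\tilde\bw_t)-\tau)^2=O(\log d)\quad\text{for all }t.
\end{equation}
Let $W^\circ$ be the minimizer on $\cK$ of
\begin{align*}
Q(W)&=\cA(W,b\one)+\frac{bn}{2\tau}\sum\nolimits_t(\sigma(\bw_t)-\tau)^2\\
&=\frac{bN}2\big(\tau+\tau^{-1}-b\big)+\frac b{2\tau}\|W\|_F^2-b\langle Z,W\rangle+R(W).
\end{align*}
The rest of this step holds w.o.p. We have
\[
D(b\one)\le Q(W^\circ)\le Q(\tilde W)\le D(b\one)+O(T\log d).
\]
Thus, $Q(W^\circ)=v_*+O(\varepsilon n)$ and $\|W^\circ-\tilde W\|_F^2=O(T\log d)$. Together
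with (\ref{eq:sigma}), this gives
\begin{equation}\label{eq:norm}
\|W^\circ\|_F^2=N(\tau^2-1)+O(\varepsilon n).
\end{equation}
The strong convexity of $Q$ yields
\begin{equation}\label{eq:value}
Q(W^\circ)\le Q(0)-\frac b{2\tau}\|W^\circ\|_F^2=N(b/\tau-b^2/2)+O(\varepsilon n).
\end{equation}
Since $b/\tau-b^2/2\le1/(2\tau^2)$ and $v_*\ge(c-o(1))N$, we get $\tau^2\le1/(2c)+o(1)$. By
(\ref{eq:sigma}),
\begin{equation}\label{eq:interior}
\text{every $W$ with }\|W-\tilde W\|_F^2=O(\varepsilon n)\text{ lies in the interior of }\cK.
\end{equation}
In particular, $W^\circ$ minimizes $Q$ without constraints, that is,
$W^\circ=\tau\varphi(Z)$. If $R$ is a norm, then $s\mapsto Q(sW^\circ)$ is a quadratic on
$[0,\infty)$ that is minimized at $s=1$, so equality holds in (\ref{eq:value}).

\emph{Step 4: closed sets.} Let $\cW\subseteq\cK$ be closed, and suppose that it contains a
truncated solution with probability at least $d^{-p}$ for some fixed $p$. By
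(\ref{eq:cmp1}), $\min_\cW\max_\cB\cA\le v_*+O(\varepsilon n)$ with probability at least
$d^{-p}/2$. The left side is $O(\sqrt N)$-Lipschitz in $Z$, so the same bound holds w.o.p.\
by Theorem~\ref{thm:iso}. If $W$ attains the minimum, then (\ref{eq:unif}) gives
\[
D(b\one)\le\cA(W,b\one)\le\max_\cB\cA(W,\cdot)\le D(b\one)+O(\varepsilon n).
\]
By strong convexity, $\|W-\tilde W\|_F^2=O(\varepsilon n)$, and hence
$\|W-W^\circ\|_F^2=O(\varepsilon n)$. Moreover,
\[
\cA(W,s\one)=N(s\mu-s^2/2)+R(W),\qquad
\mu=\frac1T\sum\nolimits_t\sigma(\bw_t)-\frac{\langle Z,W\rangle}N.
\]
The point $s=b$ maximizes this function on $[0,2]$ up to $o(N)$, and it is bounded away
from both endpoints. Hence, $\mu=b+o(1)$. By (\ref{eq:sigma}), it follows that
$\langle Z,W\rangle=(\tau-b+o(1))N$. Thus, $V=W/\tau$ has the properties in part 4.

If $\cW$ is the boundary of $\cK$, the existence of such a $W$ contradicts
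(\ref{eq:interior}), along any subsequence. Therefore, w.o.p.\ all truncated solutions are
interior points of $\cK$. By convexity, the truncated problem and (\ref{eq:model}) then
have the same solutions. Parts 1, 2 and 3 follow from (\ref{eq:balance}), (\ref{eq:norm})
and (\ref{eq:value}). Part 4 follows by applying the above to $\cW\cap\cK$.
\end{proof}

\section{Proof of Lemma \ref{lem:chi}}

\begin{proof}
The density of $\|\bz\|$ is proportional to $e^{-U(s)}$, where $U(s)=s^2/2-(T-1)\log s$ is
minimized at $s_0=\sqrt{T-1}$. Let $\rho$ be the increasing solution of
$U(\rho(v))=U(s_0)+v^2/2$. For $|s-s_0|\le m$, we have $U''(s)=2+o(1)$. Hence, uniformly
for $|v|\le m$,
\[
\rho(v)-s_0=(1+o(1))v/\sqrt2,\qquad\rho'(v)=v/U'(\rho(v))=(1+o(1))/\sqrt2.
\]
By Theorem~\ref{thm:iso}, w.o.p.\ $\|\bz\|-s_0=O(\sqrt{\log d})=o(m)$, and so
$|\zeta|\le m$. The density of $\zeta$ is proportional to $e^{-v^2/2}\rho'(v)$, which
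proves part 1. Part 2 follows by integration. Indeed, the region $|\zeta|>m$ contributes
$O(d^{-p})$ for every $p$, whereas $\psi_j(v)\ge1/d$ for large $n$.
\end{proof}

\section{Proof of Theorem \ref{thm:mtfl}}

The count in Step 3 uses the leave-one-out idea behind the sampling lemma of \citet{GW01}.

\begin{proof}
\emph{Step 1: the parameters.} Each $A_\ell\by$ is standard normal, so
$\lambda_{\max}=(1+o(1))\sqrt T$ w.o.p. The dual feasible point $\by/\lambda_{\max}$ shows
that $\val\ge(\beta-\beta^2/2-o(1))N$. Thus, Theorem~\ref{thm:reduction} applies. The map
$\varphi$ is soft thresholding of the rows at the level $q=\lambda/b$, so
$\|\varphi^\ell(Z)\|=(\|\bz^\ell\|-q)_+$.

Part 2 of Theorem~\ref{thm:reduction} gives $\|\varphi(Z)\|_F^2=O(N)=o(dT)$. Hence,
$q\ge(1-o(1))\sqrt T$ and $b\le\beta+o(1)$. By (\ref{eq:kkt}), w.o.p.\
$\lambda\|W^*\|_{2,1}\le(b-b^2+o(1))N$. We apply part 4 to this norm ball. W.o.p., there is
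a matrix $V$ with $\|V-\varphi(Z)\|_F^2\le n$ and
\begin{equation}\label{eq:V21}
(1-b/\tau-o(1))\frac N{\sqrt T}\le\frac{\langle Z,V\rangle}{\max_\ell\|\bz^\ell\|}
\le\|V\|_{2,1}\le(1-b+o(1))\frac N{q\tau}.
\end{equation}
It follows that $\frac{\tau-b}{1-b}\cdot\frac q{\sqrt T}\le1+o(1)$. Both factors are at
least $1-o(1)$. Therefore, $\tau\to1$, $q\sim\sqrt T$ and $b\to\beta$. This proves part 1.

\emph{Step 2: the threshold.} We claim that
\begin{equation}\label{eq:qlow}
q\ge\rho(u-o(1/\bar u)).
\end{equation}
Otherwise, along a subsequence, $q\le\rho(v)$ with $v=u-\eta/\bar u$ for a fixed $\eta>0$.
Let $S=\{\ell:\|\bz^\ell\|>\rho(v)\}$, so that $\E|S|=O(k_*)$. By (\ref{eq:V21}), w.o.p.
\[
\sum\nolimits_\ell(\|\bz^\ell\|-\rho(v))_+\le\sum\nolimits_{\ell\in S}\|\varphi^\ell(Z)\|
\le(1-\beta+o(1))n\sqrt T+\sqrt{n|S|}.
\]
We take expectations. The exceptional event contributes $o(1)$ by the Cauchy--Schwarz
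inequality, and $\E\sqrt{n|S|}=o(n\sqrt T)$. Lemma~\ref{lem:chi} and (\ref{eq:kstar}) give
$\psi_1(v)\le(1+o(1))\psi_1(u)$, which contradicts (\ref{eq:mills}).

\emph{Step 3: the count.} Let $\br'$, $b'$ and $q'$ refer to the problem without the first
feature. Replacing $d$ by $d\pm1$ changes $u$ by $o(1/\bar u)$, so $b'\to\beta$ and $q'$
satisfies (\ref{eq:qlow}). Let $M=\|A_1\br'\|$.

If $M\le\lambda$, then $\br'/\lambda$ lies in $\mathcal F$ and equals $\theta^*(\lambda)$.
If $M>\lambda$, then the first constraint is tight at $\theta^*(\lambda)$, because removing
a slack constraint does not change the projection. Thus,
\begin{equation}\label{eq:loo}
\|A_1\br\|=\min\{\lambda,M\}.
\end{equation}
Since $\br'$ is independent of the first feature, $A_1\br'=(z_t\|\br'_t\|/\sqrt n)_t$ for a
standard normal $\bz\in\RR^T$. By part 1 of Theorem~\ref{thm:reduction}, w.o.p.
\[
\big|M-b'\|\bz\|\big|\le O(\sqrt\varepsilon)\max_t|z_t|=O(\sqrt{\varepsilon\log d})
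=o(1/\bar u).
\]
Therefore,
\begin{equation}\label{eq:margin}
M-\lambda=b'(\|\bz\|-q')+o(1/\bar u)\quad\text{w.o.p.}
\end{equation}
Let $k_+$ be the number of features that (\ref{rule}) retains. By symmetry,
(\ref{eq:qlow}) and Lemma~\ref{lem:chi},
\begin{equation}\label{eq:count}
\E k_+=d\,\PP(M\ge\lambda)\le d\,\PP\big(\|\bz\|\ge q'-o(1/\bar u)\big)+o(1)
\le(1+o(1))k_*.
\end{equation}
Theorem~\ref{thm:lower} gives $k_+\ge\|W^*\|_{2,0}\ge(1-o(1))k_*$ for all solutions, with
probability tending to one. Markov's inequality, applied to the excess of $k_+$ over this
lower bound, proves part 2.
\end{proof}

The lower bound on $k_+$ and the first inequality in (\ref{eq:count}) also force
$q'\le\rho(u+o(1/\bar u))$. The same argument with $d+1$ features applies to $q$. Hence,
\begin{equation}\label{eq:qexact}
\rho^{-1}(q)=u+o(1/\bar u),\qquad\rho^{-1}(q')=u+o(1/\bar u).
\end{equation}

\section{Proof of Theorem \ref{thm:dpc}}

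\begin{proof}
We use the notation of the previous proof at the parameter $\lambda_0$, which is smaller
than $\lambda_{\max}$ w.o.p. Let $\br^\perp$ be the component of $\br$ orthogonal to
$\by-\br$. Since
\[
\lambda_0\big(\by/\lambda-\theta^*(\lambda_0)\big)=(1+\kappa)(\by-\br)+\kappa\br,
\]
the ball $\lambda_0\Theta$ has center $\br+\kappa\br^\perp/2$ and radius
$\Delta=\kappa\|\br^\perp\|/2$.

\emph{Step 1: the radius.} Taking expectations in part 2 of Theorem~\ref{thm:reduction},
and using (\ref{eq:qexact}), Lemma~\ref{lem:chi} and (\ref{eq:orders}), we obtain
\[
1-\tau^{-2}\sim\frac{d\,\psi_2(u)}{2N}\asymp\frac1{\bar u\sqrt T}.
\]
Let $\alpha$ be the angle between $\br$ and $\by$. By (\ref{eq:kkt}),
$\langle\br,\by\rangle=\val+\|\br\|^2/2$. Parts 1 and 3 of Theorem~\ref{thm:reduction}
give, w.o.p.,
\[
\|\br\|/\sqrt N=b+O(\sqrt{\varepsilon/T}),\qquad
\cos\alpha=\tau^{-1}+O(\sqrt{\varepsilon/T}).
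\]
As $\sqrt\varepsilon\,\bar u\to0$, we have $\sin^2\alpha\sim d\,\psi_2(u)/(2N)$ and
$\|\by-\br\|\sim(1-\beta)\sqrt N$. Computing the area of the triangle with vertices $0$,
$\br$ and $\by$ in two ways gives $\|\br^\perp\|\|\by-\br\|=\|\br\|\|\by\|\sin\alpha$.
Hence,
\begin{equation}\label{eq:radius}
\Delta=(1+o(1))\,\beta\omega/\sqrt2\quad\text{w.o.p.}
\end{equation}

\emph{Step 2: the test.} The $T$ singular values of $A_1$ are the norms
$\|\bx_1^{(t)}\|$, which are $1+o(1)$ w.o.p. Thus,
\[
\lambda_0\max_{\theta\in\Theta}\|A_1\theta\|
=\|A_1\br+\kappa A_1\br^\perp/2\|+(1+o(1))\Delta.
\]
W.o.p., each $X_t$ has operator norm $O(\sqrt{d/n})$, so
\[
\sum\nolimits_\ell\|A_\ell\br^\perp\|^2=\sum\nolimits_t\|X_t^\top\br_t^\perp\|^2
=O(d/n)\|\br^\perp\|^2.
\]
At most $O(d/\sqrt n)$ features then satisfy $\|A_\ell\br^\perp\|>n^{-1/4}\|\br^\perp\|$.
By symmetry, $\kappa\|A_1\br^\perp\|=o(\Delta)$ with probability tending to one. On this
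event, (\ref{eq:loo}) shows that DPC discards the first feature if and only if
$\lambda_0-M>(1+o(1))\Delta$. By (\ref{eq:margin}), (\ref{eq:qexact}), (\ref{eq:radius})
and Lemma~\ref{lem:chi}, this condition takes the form
\begin{equation}\label{eq:test}
u-\zeta>(1+o(1))\,\omega+o(1),
\end{equation}
where $\zeta$ converges in law to a standard normal variable.

\emph{Step 3: the ratio.} It suffices to consider subsequences on which $\kappa$ converges
and $\omega$ converges in $[0,\infty]$. Theorem~\ref{thm:mtfl} then applies at $\lambda$ as
well.

Suppose that $d=O(n\sqrt T)$, so that $u$ is bounded. By (\ref{eq:test}), DPC discards an
expected fraction $\Phi(u-\omega)+o(1)$ of all features. If $\omega$ is bounded, then
$\kappa\to0$, and the fraction of inactive features at $\lambda$ is $\Phi(u)+o(1)$ in
probability. If $\omega\to\infty$, that fraction stays bounded away from zero, while the
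discarded fraction tends to zero. The rejection ratio lies in $[0,1]$, so part 1 follows in
both cases.

Suppose that $L\to\infty$. Then $u\to\infty$, and the fraction of inactive features tends
to one. By (\ref{eq:large}), $\omega/u\sim\kappa/\kappa_*$. The probability of
(\ref{eq:test}) therefore tends to one if $\limsup\kappa/\kappa_*<1$, and to zero if
$\liminf\kappa/\kappa_*>1$. Markov's inequality yields part 2.
\end{proof}

\end{document}
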